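\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\MAD}{\operatorname{MAD}}
\newcommand{\Rb}{\mathbb R}
\newcommand{\Cc}{\mathscr C}
\newcommand{\Gc}{\mathscr G}
\newcommand{\Ft}{\mathcal F}
\newcommand{\Nc}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The sharp trade-off between bias and mean absolute deviation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In nonparametric estimation, pushing the bias below the minimax rate inflates the variance polynomially. We determine the corresponding price for the mean absolute deviation. Consider estimation of a $\beta$-H\"older function at a point in Gaussian white noise, with minimax rate $\psi_n\asymp n^{-\beta/(2\beta+1)}$. Among estimators with worst-case bias at most $B$, the smallest worst-case mean absolute deviation is shown to be
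\[
(\kappa+o(1))\,\psi_n\Big(\frac2\pi\log\log\frac{\psi_n}{B}\Big)^{1/(2\beta+1)}\qquad\text{as } B/\psi_n\to0,
\]
where $\kappa$ is the value of an extremal problem for trigonometric sums. Thus no rate-optimal estimator has negligible bias, yet an exponentially small bias costs only a power of $\log n$. We also obtain the exact constant for large bias and the order of the trade-off for every $B$. The proofs rest on abstract lower and upper bounds for Gaussian shift families.
\end{abstract}

\section{Motivation}

\citet{DSHb} proved that pointwise estimation of a $\beta$-H\"older function obeys a trade-off between bias and mean absolute deviation (MAD): if the worst-case bias is at most of the order of the minimax rate $\psi_n$, then the worst-case MAD is at least of that order. One of their motivations comes from confidence bands, for which one would like a rate-optimal estimator whose bias can be ignored. Their lower bound does not decide whether such an estimator exists under absolute loss, because it stays of order $\psi_n$ however small the bias is.

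In this article we compute the entire trade-off curve, with matching lower and upper bounds. A bias $B=o(\psi_n)$ does force the MAD to be of larger order than $\psi_n$. The inflation factor, however, is only $(\log\log(\psi_n/B))^{1/(2\beta+1)}$, whereas for the standard deviation it is $(\psi_n/B)^{1/(2\beta)}$. For large bias the two curves agree up to the factor $\sqrt{2/\pi}$. In both regimes we identify the leading constant. The main result is Theorem \ref{thm.main}.

\section{Summary of previous work on the trade-off between bias and stochastic error}

For the variance, the trade-off is well understood. \citet{Doss} showed that in the absence of an unbiased estimator, vanishing bias entails diverging variance, and \citet{Liu} ruled out informative unbiased estimators in singular problems. For linear functionals in Gaussian white noise, \citet{Low} proved that affine estimators minimize the worst-case variance under a constraint on the bias. \citet{DSHa} developed a general method based on change of expectation inequalities. For pointwise estimation over a H\"older ball, the last two papers show that a small worst-case bias $B$ forces a worst-case variance $\gtrsim 1/(nB^{1/\beta})$.

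A lower bound on the variance says nothing about the MAD, since the variance may be carried by rare events. The best result for the MAD that we know of is the following. The model and the H\"older ball $\Cc^\beta(R)$ are defined in Section \ref{sec.gwn}.

\begin{thm}[Theorem 4.1 in \citealp{DSHb}]\label{thm.old}
For every $C>0$ there are $c,N>0$ such that, for $n\geq N$, each estimator of $f(x_0)$ with worst-case bias over $\Cc^\beta(R)$ smaller than $(C/n)^{\beta/(2\beta+1)}$ has worst-case MAD at least $cn^{-\beta/(2\beta+1)}$. This remains true if bias and MAD are defined through the median instead of the mean.
\end{thm}

It is derived from the inequality
\begin{equation}\label{eq.old}
\tfrac15\big(1-H^2(P,Q)\big)^2|u-v|\leq E_P|X-u|\vee E_Q|X-v|,
\end{equation}
in which $H$ is the Hellinger distance. The resulting constant has the form $c=\frac15C^{\beta/(2\beta+1)}e^{-C'C}$ with $C'=C'(\beta,R)$. It is bounded in $C$, because \eqref{eq.old} gains nothing when $P$ and $Q$ are close, and it is exponentially small for large $C$. The same authors show that a two-point bound cannot be improved for close measures without uniform control of the likelihood ratio. We therefore work with a whole segment of distributions.

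Several of our tools are classical. The stability estimate for analytic continuation behind Lemma \ref{lem.strip} is a case of the two-constants theorem; see \citet[Theorem 4.1]{Tref}. Complex interpolation has been used in functional estimation by \citet{PW}, among others. Weights of the type used in Lemma \ref{lem.taper} are familiar from double exponential quadrature \citep{TM}. The duality in Lemma \ref{lem.kappa} is that of Beurling's minimal extrapolation problem \citep[see][]{BL}, and the use of duality for estimators with prescribed expectation goes back to \citet{Bar}. The rescaling of H\"older classes and the construction of optimal linear estimators follow \citet{DL}, \citet{Don} and \citet{Low}.

\section{Lower and upper bounds for the bias-MAD trade-off}

Write $\MAD_\theta(X):=E_\theta|X-E_\theta X|$. This is a seminorm in $X$ and is bounded by $2E_\theta|X|$. We call $(P_\theta:\theta\in[-1,1])$ a \emph{Gaussian shift family of size} $\eps>0$ if
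\[
\frac{dP_\theta}{dP_0}=\exp\Big(\theta\xi-\frac{\theta^2\eps^2}2\Big),\qquad \xi\sim\Nc(0,\eps^2)\text{ under }P_0.
\]
Then $\xi\sim\Nc(\theta\eps^2,\eps^2)$ under $P_\theta$. The standard normal density and distribution function are denoted by $\phi$ and $\Phi$.

The first inequality is designed for large $\eps$ and allows any centering. It is a counterpart for the MAD of Lemma 2.3 in \citet{DSHa}.

\begin{lemma}\label{lem.path}
In a Gaussian shift family of size $\eps$, every random variable $X$ and every function $u:[-1,1]\to\Rb$ satisfy
\[
|u(1)-u(-1)|\leq\big(4+\sqrt{2\pi}\,\eps\big)\sup_{|\theta|\leq1}E_\theta|X-u(\theta)|.
\]
\end{lemma}

\begin{proof}
Call the supremum $M$. Changing signs if necessary, assume $u(-1)<u(1)$. Put $p_t(\theta):=P_\theta(X>t)$ and $m_t:=p_t\wedge(1-p_t)$. We claim that for every $t$,
\begin{equation}\label{eq.level}
\sqrt{\pi/2}\;\eps\int_{-1}^1m_t(\theta)\,d\theta+2p_t(-1)+2\big(1-p_t(1)\big)\geq1.
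\end{equation}
This is clear if $p_t(-1)\geq1/2$ or $p_t(1)\leq1/2$. Otherwise, continuity gives a $\theta_t$ with $p_t(\theta_t)=1/2$. The Neyman--Pearson lemma, applied to $\{X>t\}$ and to its complement, yields $m_t(\theta)\geq\Phi(-\eps|\theta-\theta_t|)$. Hence the left side of \eqref{eq.level} is at least $G(\eps(1+\theta_t))+G(\eps(1-\theta_t))$, where
\[
G(x):=\sqrt{\pi/2}\int_0^x\Phi(-y)\,dy+\Phi(-x).
\]
We have $G(0)=G(\infty)=1/2$. As the Mills ratio $\Phi(-x)/\phi(x)$ is decreasing, $G'(x)=\sqrt{\pi/2}\,\Phi(-x)-\phi(x)$ changes sign once, from positive to negative. So $G\geq1/2$ on $[0,\infty)$, which proves \eqref{eq.level}.

Now integrate \eqref{eq.level} over $t\in(u(-1),u(1))$. Since $E_\theta|X-u(\theta)|=\int|p_t(\theta)-\mathbf 1(t<u(\theta))|\,dt$, the three terms contribute at most $\sqrt{2\pi}\,\eps M$, $2M$ and $2M$.
\end{proof}

For small $\eps$ we need another idea. If $X$ has a very small bias, then its expectation stays close to the target even at imaginary values of the parameter. This forces $X$ to correlate with a bounded oscillating function.

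\begin{lemma}\label{lem.strip}
Consider a Gaussian shift family of size $\eps$. Let $a\in\Rb$ and $B>0$, and suppose that $|E_\theta X-a\theta|\leq B$ and $\MAD_\theta(X)\leq M$ for all $|\theta|\leq1$. Then for all $A\geq M+B+|a|/\eps$ and $y\geq0$,
\[
\Big|E_0[X\sin(y\xi)]-aye^{-\eps^2y^2/2}\Big|\leq e^{\eps^2/2}A\Big(\frac BA\Big)^{\exp(-\pi y/2)}.
\]
\end{lemma}

\begin{proof}
The variable $Z:=X-a\xi/\eps^2$ satisfies $|E_\theta Z|\leq B$ and $E_\theta|Z|\leq M+B+|a|E_\theta|\xi/\eps^2-\theta|\leq A$. Hence $F(z):=e^{-\eps^2/2}E_0[Ze^{z\xi}]$ is continuous on the strip $|\operatorname{Re}z|\leq1$, holomorphic in its interior and bounded by $A$, and $|F|\leq B$ on $[-1,1]$.

On the upper half of the strip consider $F(z)\exp(\log(A/B)e^{i\pi z/2})$. At $z=\theta+iy$ the second factor has modulus $(A/B)^{\cos(\pi\theta/2)\exp(-\pi y/2)}$. This is at most $A/B$, and it equals one for $\theta=\pm1$. The product is therefore bounded, and its modulus is at most $A$ on the boundary of the half-strip. By the Phragm\'en--Lindel\"of principle it is at most $A$ throughout, so that $|F(iy)|\leq A(B/A)^{\exp(-\pi y/2)}$. Take the imaginary part and use $E_0[\xi\sin(y\xi)]=\eps^2ye^{-\eps^2y^2/2}$.
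\end{proof}

Since $|E_0[X\sin(y\xi)]|\leq\MAD_0(X)$, the lemma gives $M\gtrsim|a|y$ as long as $y\leq1/\eps$ and $y$ stays somewhat below $\frac2\pi\log\log(A/B)$. This is the origin of the iterated logarithm. We next construct estimators which show that it cannot be improved.

Let $V$ be a finite-dimensional Euclidean space and $Q\subset V$ the closed unit ball of a second norm $\|\cdot\|_Q$. For a finite signed measure $\mu$ on $V$, let $\|\mu\|$ be its total variation norm and $\Ft\mu(t):=\int e^{i\ip tx}d\mu(x)$. The transform $\Ft$ of an integrable function is defined in the same way.

\begin{lemma}\label{lem.taper}
Let $0<c<\pi/2$. There exist a smooth even function $\tau:V\to\Rb$ with $\tau(0)=1$, functions $q_\theta:V\to\mathbb C$ and a constant $C=C(Q,c)$ such that for all $\theta\in Q$, $x\in V$ and $\lambda\geq0$,
\begin{equation}\label{eq.taper}
\tau(x)e^{\ip\theta x}=\Ft q_\theta(x),\qquad
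\int_{\|t\|_Q\geq\lambda}(1+\|t\|)|q_\theta(t)|\,dt\leq C\exp(-e^{c\lambda}).
\end{equation}
In particular, $|\tau(x)|e^{\ip\theta x}\leq C$.
\end{lemma}

\begin{proof}
Fix $c<c_1<c_2<\pi/2$. A fine net in the dual unit ball, multiplied by $c_2$, gives vectors $v_1,\dots,v_m$ with $c_1\|t\|_Q\leq\max_j|\ip{v_j}t|\leq c_2\|t\|_Q$ for all $t$. Let $q(t):=C_0\exp(-\sum_j\cosh\ip{v_j}t)$, where $C_0$ is such that $\int q=1$. This function extends to an entire function. Put $\tau:=\Ft q$ and $q_\theta(t):=q(t+i\theta)$. For $\theta\in Q$,
\[
|q_\theta(t)|=C_0\exp\Big(-\sum_j\cosh\ip{v_j}t\cos\ip{v_j}\theta\Big)\leq C_0\exp\big(-\cos(c_2)\cosh(c_1\|t\|_Q)\big).
\]
This bound permits a shift of the contour in the direction $\theta$, which gives $\tau(x)=\int q(t+i\theta)e^{i\ip tx-\ip\theta x}dt$. Since $c<c_1$, it also shows that $\int(1+\|t\|)|q_\theta(t)|\exp(e^{c\|t\|_Q})\,dt$ is bounded uniformly in $\theta\in Q$. Both claims in \eqref{eq.taper} follow, and the last claim is the case $\lambda=0$.
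\end{proof}

The first application concerns a bounded normal mean. The essential feature is that the bounds do not depend on the noise level.

\begin{lemma}\label{lem.one}
For every $0<c<\pi/2$ there is a constant $C_c$ with the following property. For all $b>0$, $\sigma\geq0$ and $\lambda\geq1$ there is an estimator $T$, based on $X\sim\Nc(\theta,\sigma^2)$, such that for all $|\theta|\leq b$,
\[
|E_\theta T-\theta|\leq C_c\,b\exp(-e^{c\lambda}),\qquad E_\theta|T|\leq C_c\,b\lambda.
\]
\end{lemma}

\begin{proof}
By scaling assume $b=1$. If $\sigma=0$, take $T=X$. Otherwise apply Lemma \ref{lem.taper} with $Q=[-1,1]$. Fix a smooth even $\chi:\Rb\to[0,1]$ that equals one on $[-1/2,1/2]$ and has support in $(-1,1)$. Let $p$ be the real Schwartz function with $\Ft p(t)=it\chi(t/2)$, and define
\[
T:=\lambda\int p(x)\tau(x/\lambda)\exp\Big(\frac{xX}\lambda-\frac{\sigma^2x^2}{2\lambda^2}\Big)dx.
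\]
The exponential is positive and has expectation $e^{\theta x/\lambda}$. Therefore $E_\theta|T|\leq C\lambda\|p\|_1$, and by \eqref{eq.taper} and Fubini's theorem,
\[
E_\theta T=\lambda\int q_\theta(t)\Ft p(t/\lambda)\,dt=\int it\,\chi\Big(\frac t{2\lambda}\Big)q_\theta(t)\,dt.
\]
Differentiating the identity in \eqref{eq.taper} at $x=0$ gives $\theta=\int it\,q_\theta(t)\,dt$. The bias is thus at most $\int_{|t|\geq\lambda}|t||q_\theta(t)|\,dt\leq C\exp(-e^{c\lambda})$.
\end{proof}

To reach the exact constant, we also need a multivariate construction that loses no constant factor.

\begin{lemma}\label{lem.multi}
Let $\ell$ be a linear functional on $V$ and $\mu$ a finite signed measure with $\Ft\mu(t)=i\ell(t)e^{-\|t\|^2/2}$ for $t\in Q$. Fix $\sigma>1$ and $0<c<\pi/2$. There are estimators $T_\lambda$, $\lambda\geq1$, based on $X\sim\Nc(\theta,\sigma^2\mathrm{Id})$, and a constant $C$ not depending on $\lambda$, such that
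\[
\sup_{\theta\in Q/\lambda}|E_\theta T_\lambda-\ell(\theta)|\leq C\exp(-e^{c\lambda}),\qquad
\limsup_{\lambda\to\infty}\sup_{\theta\in Q/\lambda}\MAD_\theta(T_\lambda)\leq\sigma^2\|\mu\|.
\]
\end{lemma}

\begin{proof}
Let $\phi_\sigma$ be the density of $\Nc(0,\sigma^2\mathrm{Id})$ and $p$ the density of $\sigma^2\mu*\Nc(0,(\sigma^2-1)\mathrm{Id})$. Then $\|p\|_1\leq\sigma^2\|\mu\|$. On $Q$, both $\Ft p$ and $\Ft(\ell\phi_\sigma)$ equal $i\sigma^2\ell(t)e^{-\sigma^2\|t\|^2/2}$. Hence $v:=p-\ell\phi_\sigma$ is integrable and $\Ft v=0$ on $Q$. Define
\[
T_\lambda:=\ell(X)+\tau(X/\lambda)\frac{v(X)}{\phi_\sigma(X)}.
\]
If $\theta\in Q/\lambda$, then $\vartheta:=\lambda\theta/\sigma^2\in Q$, and $X$ has density $\phi_\sigma(x)e^{\ip\vartheta{x/\lambda}}e^{-\|\theta\|^2/(2\sigma^2)}$. By \eqref{eq.taper},
\[
|E_\theta T_\lambda-\ell(\theta)|\leq\Big|\int q_\vartheta(t)\Ft v(t/\lambda)\,dt\Big|\leq C\|v\|_1\exp(-e^{c\lambda}).
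\]
In particular, $E_\theta T_\lambda\to0$ uniformly over $\theta\in Q/\lambda$. Moreover,
\[
\sup_{\theta\in Q/\lambda}E_\theta|T_\lambda|\leq\int\big|\ell(x)\phi_\sigma(x)+\tau(x/\lambda)v(x)\big|\sup_{\vartheta\in Q}e^{\ip\vartheta{x/\lambda}}\,dx.
\]
The integrand converges pointwise to $|p(x)|$ and is dominated by $|\ell(x)|\phi_\sigma(x)e^{C\|x\|}+C|v(x)|$. So the integral tends to $\|p\|_1$.
\end{proof}

Finally, we record the standard separation argument that produces linear estimators.

\begin{lemma}\label{lem.sep}
Let $\Theta$ be a nonempty convex symmetric subset of a Hilbert space, $\Lambda$ a linear functional on its span, and $b,v\geq0$. If $\Lambda f\leq b+v\|f\|$ on $\Theta$, then there is a $K$ with $\|K\|\leq v$ and $|\Lambda f-\ip Kf|\leq b$ on $\Theta$.
\end{lemma}

\begin{proof}
The convex set $\{(f,\Lambda f-b):f\in\Theta\}$ does not meet the open convex cone $\{(u,t):t>v\|u\|\}$. By the Hahn--Banach theorem, some continuous linear functional is positive on the cone and nonpositive on the set. As $(0,1)$ lies in the cone, we can normalize it to $(u,t)\mapsto t-\ip Ku$. This gives $\|K\|\leq v$ and $\Lambda f-\ip Kf\leq b$. Symmetry gives the absolute value.
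\end{proof}

\section{Application to pointwise estimation in Gaussian white noise}\label{sec.gwn}

Suppose that the data $Y=(Y_x)_{x\in[0,1]}$ satisfy
\begin{equation}\label{eq.model}
dY_x=f(x)\,dx+n^{-1/2}\,dW_x
\end{equation}
for a standard Brownian motion $W$, and denote their law by $P_f$. The target is $f(x_0)$ for a given $x_0\in[0,1]$. By Girsanov's formula, $(P_{\theta f}:|\theta|\leq1)$ is a Gaussian shift family with $\xi=n\int f\,dY$ and $\eps=\sqrt n\|f\|_2$.

Let $\beta>0$, let $k$ be the largest integer strictly below $\beta$, and put $\alpha:=\beta-k\in(0,1]$. For an interval $I$, set $[f]_I:=\sup_{x\neq y\in I}|f^{(k)}(x)-f^{(k)}(y)|/|x-y|^\alpha$. As in \citet{DSHb}, the parameter space is
\[
\Cc^\beta(R):=\Big\{f:[0,1]\to\Rb\ :\ \sum_{l=0}^k\|f^{(l)}\|_\infty+[f]_{[0,1]}\leq R\Big\}.
\]
We normalize the minimax rate as $\psi_n:=R^{1/(2\beta+1)}n^{-\beta/(2\beta+1)}$. The trade-off curve is
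\[
M_n(B):=\inf\Big\{\sup_{f\in\Cc^\beta(R)}\MAD_f(T)\ :\ \sup_{f\in\Cc^\beta(R)}|E_fT-f(x_0)|\leq B\Big\},
\]
where $T$ ranges over all estimators that are integrable under each $P_f$, $f\in\Cc^\beta(R)$.

To define the constants, let $D:=\Rb$ if $0<x_0<1$ and $D:=[0,\infty)$ if $x_0\in\{0,1\}$. Let $\Gc$ be the set of functions $g:D\to\Rb$ with bounded support and $[g]_D\leq1$, viewed as a subset of $L^2(D)$. Put $r:=2\beta/(2\beta+1)$,
\[
w:=\sup\{g(0):g\in\Gc,\ \|g\|_2=1\},\qquad\gamma:=2\beta\Big(\frac w{2\beta+1}\Big)^{1/r},
\]
and
\begin{equation}\label{eq.kappa}
\kappa:=\sup\Big\{\sum_{j=1}^ma_jg_j(0)e^{-\|g_j\|_2^2/2}\ :\ \sup_{u\in L^2(D)}\Big|\sum_{j=1}^ma_j\sin\ip{g_j}u\Big|\leq1\Big\},
\end{equation}
where the outer supremum is over $m\geq1$, $a_j\in\Rb$ and $g_j\in\Gc\setminus\{0\}$. Finally, let
\[
\Gamma(t):=\begin{cases}\big(\log\log(e^e/t)\big)^{1/(2\beta+1)},&0<t\leq1,\\ t^{-1/(2\beta)},&t>1.\end{cases}
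\]

\begin{thm}\label{thm.main}
In model \eqref{eq.model}, let $\beta>0$, $x_0\in[0,1]$ and $nR^2\geq1$.
\begin{enumerate}
\item[(i)] For all $0<B<R$, with constants depending only on $\beta$ and $x_0$,
\[
M_n(B)\asymp\Big(1-\frac BR\Big)\,\psi_n\,\Gamma\Big(\frac B{\psi_n}\Big).
\]
\item[(ii)] As $B/\psi_n\to0$,
\[
M_n(B)=(\kappa+o(1))\,\psi_n\Big(\frac2\pi\log\log\frac{\psi_n}B\Big)^{1/(2\beta+1)}.
\]
\item[(iii)] As $B/\psi_n\to\infty$ and $B/R\to0$,
\[
M_n(B)=\big(\sqrt{2/\pi}\,\gamma+o(1)\big)\,\psi_n\Big(\frac{\psi_n}B\Big)^{1/(2\beta)},
\]
and this value is attained by kernel estimators.
\end{enumerate}
The $o(1)$ terms are uniform in $n$ and $R$. The constants satisfy $0<w<\infty$ and
\begin{equation}\label{eq.bracket}
w\,(r/e)^{r/2}\leq\kappa\leq w\,(2/\pi)^{r/2}.
\end{equation}
Part (iii), and part (i) for $B\geq\psi_n$, also hold if bias and MAD are defined through the median.
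\end{thm}

The remaining values of $B$ are immediate: $M_n(0)=\infty$ by monotonicity, and the zero estimator gives $M_n(B)=0$ for $B\geq R$. Note that $n$ may stay fixed in (ii).

For the mean, part (i) shows that the best constant $c$ in Theorem \ref{thm.old} has order $C^{-1/(4\beta+2)}$ as $C\to\infty$ and order $(\log\log(1/C))^{1/(2\beta+1)}$ as $C\to0$. In particular, an estimator with worst-case absolute risk $O(\psi_n)$ cannot have worst-case bias $o(\psi_n)$. In the other direction, the absolute risk is at most the sum of the absolute bias and the MAD. Hence bias $1/n$ is compatible with absolute risk of order $\psi_n(\log\log n)^{1/(2\beta+1)}$, and bias $e^{-n}$ with absolute risk of order $\psi_n(\log n)^{1/(2\beta+1)}$. By the results recalled in Section 2, the latter estimators have exponentially large worst-case variance.

We have no closed form for $\kappa$, but the ratio $(2e/(\pi r))^{r/2}$ of the two bounds in \eqref{eq.bracket} is at most $e^{1/\pi}<1.38$ for every $\beta$. If $\beta\leq1$ and $0<x_0<1$, then $(1-|x|^\beta)_+$ has the smallest norm among all $g\in\Gc$ with $g(0)=1$, whence $w=((\beta+1)(2\beta+1)/(4\beta^2))^{r/2}$. For Lipschitz functions this gives $\gamma=\sqrt2/3$ and $e^{-1/3}\leq\kappa\leq(3/\pi)^{1/3}$.

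The proof needs two more lemmas. The first reduces the problem to finite dimension, with an arbitrarily small loss in both the noise level and the H\"older constant.

\begin{lemma}\label{lem.loc}
For every $\eta\in(0,1)$ there exist an interval $I=D\cap[-A,A]$ with $A\geq1$, a finite-dimensional subspace $V$ of the span of $\Gc$, a linear map $U:L^2(I)\to V$ of operator norm at most $1+\eta$, and a function $K_0\in L^2(I)$ with $\|K_0\|_2\leq\eta$, such that whenever $[g]_I<\infty$,
\[
[Ug]_D\leq(1+\eta)[g]_I,\qquad\big|g(0)-\ip{K_0}g-(Ug)(0)\big|\leq\eta[g]_I.
\]
\end{lemma}

\begin{proof}
We compose a cut-off, a mollifier and a projection. In this proof $C$ depends only on $\beta$ and $D$, and $C_N$ may also depend on $N$.

\emph{Cut-off.} For $j=1,\dots,N$ let $I_j:=D\cap[-2^j,2^j]$, and put $I:=I_N$. Let $\Pi_j$ be the orthogonal projection in $L^2(I_j)$ onto the polynomials of degree at most $k$. With $\chi$ as in the proof of Lemma \ref{lem.one} and $\chi_j:=\chi(\cdot/2^j)$, define
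\[
S_jg:=\chi_j\,(g-\Pi_jg),\qquad S:=\frac1N\sum_{j=1}^NS_j,
\]
where $S_jg$ is extended by zero to $D$. Scaling gives $\sup_{I_j}|\Pi_jg|\leq C2^{-j/2}\|g\|_2$. Hence $|\ip{\chi_i\Pi_ig}{\chi_j\Pi_jg}|\leq C2^{-|i-j|/2}\|g\|_2^2$, and so $\|Sg\|_2\leq(1+CN^{-1/2})\|g\|_2$. The same bound shows that $g(0)-Sg(0)=N^{-1}\sum_j\Pi_jg(0)=\ip{K_0}g$ for some $K_0$ with $\|K_0\|_2\leq C/N$.

Now let $[g]_I\leq1$. The map $S_j$ annihilates polynomials of degree at most $k$, so we may subtract from $g$ its Taylor polynomial at zero. Taylor's theorem and scaling then give
\begin{equation}\label{eq.Sj}
[S_jg]_D\leq C,\qquad\|(S_jg)^{(l)}\|_\infty\leq C2^{j(\beta-l)}\quad(0\leq l\leq k).
\end{equation}
Take $x,y\in D$ with $|x|\leq|y|$ and put $\Delta_j:=|(S_jg)^{(k)}(x)-(S_jg)^{(k)}(y)|$. If $2^j\geq2|y|$, then $\Delta_j=|g^{(k)}(x)-g^{(k)}(y)|\leq|x-y|^\alpha$. If $2^j\leq|x|$, then $\Delta_j=0$. The remaining indices satisfy $|x|<2^j<2|y|$, and for them \eqref{eq.Sj} gives $\Delta_j\leq C(|x-y|^\alpha\wedge2^{j\alpha})$. If $|x|\geq|y|/2$, there are at most two such indices. If $|x|<|y|/2$, then $\sum_{2^j<2|y|}2^{j\alpha}\leq C|y|^\alpha\leq C|x-y|^\alpha$. In both cases $\sum_j\Delta_j\leq(N+C)|x-y|^\alpha$, that is, $[Sg]_D\leq1+C/N$.

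\emph{Mollifier.} Let $\varrho$ be a smooth probability density supported in $[0,\delta]$, where $\delta\leq1$. For $u\in L^2(I)$, extended by zero, put $Ju(x):=\int u(x+t)\varrho(t)\,dt$, $x\in D$. The function $Ju$ is smooth and vanishes for $|x|>2^N+1$. The map $J$ increases neither $\|\cdot\|_2$ nor $[\cdot]_D$, and \eqref{eq.Sj} gives $|JSg(0)-Sg(0)|\leq C_N\delta^{\beta\wedge1}$.

\emph{Projection.} Let $\Pi^{(d)}$ project onto the first $d$ elements of an orthonormal basis of $L^2(I)$. We have $(Ju)^{(l)}(x)=(-1)^l\ip u{\varrho^{(l)}(\cdot-x)}$. The functions $\varrho^{(l)}(\cdot-x)$ with $l\leq k+1$ and $|x|\leq2^N+1$ form a compact subset of $L^2(I)$, on which $\Pi^{(d)}$ converges uniformly to the identity. Since $\|Sg\|_2\leq C_N$, the derivatives of orders $0,\dots,k+1$ of $J\Pi^{(d)}Sg-JSg$ tend to zero as $d\to\infty$, uniformly on $D$ and uniformly over $[g]_I\leq1$. So does the seminorm $[\cdot]_D$ of this difference.

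Set $U:=J\Pi^{(d)}S$ and let $V$ be the range of $J\Pi^{(d)}$. The assertions follow by choosing first $N$ large, then $\delta$ small, and then $d$ large.
\end{proof}

The second lemma connects $\kappa$ with the measure required in Lemma \ref{lem.multi}. Observe that $[\cdot]_D$ is a norm on the span of $\Gc$, because $D$ is unbounded.

\begin{lemma}\label{lem.kappa}
(a) We have $0<w<\infty$ and $\gamma=\sup_{g\in\Gc\setminus\{0\}}(g(0)-1)/\|g\|_2$, and \eqref{eq.bracket} holds.

(b) Let $V$ be a finite-dimensional subspace of the span of $\Gc$, with the inner product of $L^2(D)$, and let $Q:=V\cap\Gc$. There is a signed measure $\mu$ on $V$ with $\|\mu\|\leq\kappa$ and $\Ft\mu(g)=ig(0)e^{-\|g\|_2^2/2}$ for all $g\in Q$.
\end{lemma}

\begin{proof}
(a) Lemma \ref{lem.loc} gives $g(0)\leq C\|g\|_2+1$ on $\Gc$, so $w<\infty$. The dilation $g\mapsto t^\beta g(\cdot/t)$ preserves $\Gc$, multiplies $g(0)$ by $t^\beta$ and multiplies $\|g\|_2$ by $t^{\beta+1/2}$. Therefore $w>0$ and
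\begin{equation}\label{eq.modulus}
\sup\{g(0):g\in\Gc,\ \|g\|_2=\eps\}=w\eps^r.
\end{equation}
Maximizing $(w\eps^r-1)/\eps$ gives the formula for $\gamma$. The lower bound in \eqref{eq.bracket} follows by taking $m=1$, $a_1=1$ and $\|g_1\|_2^2=r$ in \eqref{eq.kappa}.

For the upper bound, let $H(u)=\sum_ja_j\sin\ip{g_j}u$ be admissible in \eqref{eq.kappa}, and let $Z$ be standard Gaussian in the span of the $g_j$. Gaussian integration by parts gives
\[
\bar g:=\sum_ja_je^{-\|g_j\|_2^2/2}g_j=E[\nabla H(Z)]=E[ZH(Z)].
\]
As $|H|\leq1$, we get $\|\bar g\|_2\leq\sup_{\|u\|_2=1}E|\ip Zu|\leq\sqrt{2/\pi}$. Fix $x\neq y$ in $D$, and represent the functional $g\mapsto(g^{(k)}(x)-g^{(k)}(y))/|x-y|^\alpha$ on the span as $\ip v\cdot$. Then $|\ip v{g_j}|\leq1$ for all $j$, so $t\mapsto H(u+tv)$ is an entire function of exponential type at most one. Bernstein's inequality \citep[Chapter 11]{Boas} states that such a function, if bounded by one on $\Rb$, has derivative bounded by one on $\Rb$. Thus $|\ip v{\nabla H(u)}|\leq1$ for all $u$, and $|\ip v{\bar g}|\leq1$. This shows $\bar g\in\Gc$, and \eqref{eq.modulus} yields $\bar g(0)\leq w(2/\pi)^{r/2}$.

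(b) Identify $V$ with $\Rb^d$ and put $\Psi(g):=g(0)e^{-\|g\|_2^2/2}$. For a smooth odd real function $\zeta$ with support in the interior of $Q$, define the Schwartz function $H_\zeta(x):=\int\zeta(g)\sin\ip gx\,dg=-i\Ft\zeta(x)$. By Poisson summation,
\[
\delta^d\sum_{g\in\delta\mathbb Z^d}\zeta(g)\sin\ip gx=\sum_{j\in\mathbb Z^d}H_\zeta(x+2\pi j/\delta).
\]
Both sides are periodic, and on the period cell $[-\pi/\delta,\pi/\delta]^d$ the terms with $j\neq0$ sum to $o(1)$ uniformly as $\delta\to0$. The left side is a finite sum of the kind appearing in \eqref{eq.kappa}. Hence $|\delta^d\sum_{g\in\delta\mathbb Z^d}\zeta(g)\Psi(g)|\leq\kappa(\|H_\zeta\|_\infty+o(1))$, and in the limit $|\int\zeta\Psi|\leq\kappa\|H_\zeta\|_\infty$.

So $H_\zeta\mapsto\int\zeta\Psi$ is a linear functional of norm at most $\kappa$ on a subspace of $C_0(V)$. By the Hahn--Banach and Riesz theorems, it is represented by a signed measure $\mu$ with $\|\mu\|\leq\kappa$. Every $H_\zeta$ is odd, so we may replace $\mu$ by its odd part. Then $-i\Ft\mu-\Psi$ is real, odd and continuous, and it integrates to zero against every $\zeta$. It therefore vanishes on $Q$.
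\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
Dividing $Y$ by $R$ replaces $(n,R)$ by $(nR^2,1)$, so we assume $R=1$ and allow any real $n\geq1$. By reflection we also assume $x_0<1$. The statements on the constants are in Lemma \ref{lem.kappa}.

We use two rescalings, with a bandwidth $h$ and $s:=(nh)^{-1/2}$. For the lower bounds, given $g\in\Gc$ and $\rho\in(0,1)$, put
\begin{equation}\label{eq.bump}
f_g(x):=\rho h^\beta g\Big(\frac{x-x_0}h\Big).
\end{equation}
Its H\"older norm is at most $\rho+\sum_{l\leq k}h^{\beta-l}\|g^{(l)}\|_\infty$. Hence, for $h\leq h_0(g,\rho,x_0)$, we have $f_g\in\Cc^\beta(1)$ and $\|f_g\|_2=\rho h^{\beta+1/2}\|g\|_2$.

For the upper bounds, take $I,V,U,K_0$ from Lemma \ref{lem.loc} and let $h$ be so small that $x_0+hI\subset[0,1]$. For $u\in L^2(I)$ define the statistic $Y_h(u):=\sqrt{n/h}\int u((x-x_0)/h)\,dY_x$. Under $P_f$ these statistics are jointly Gaussian, their covariance is the inner product of $L^2(I)$, and
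\begin{equation}\label{eq.local}
E_fY_h(u)=\ip u{\tilde f},\qquad\text{where }\tilde f:=f(x_0+h\,\cdot)/s\text{ satisfies }[\tilde f]_I\leq h^\beta/s.
\end{equation}

\emph{Lower bound in (ii).} Put $L:=\log(\psi_n/B)\to\infty$. Fix $\rho\in(0,1)$ and a family $(a_j,g_j)_{j\leq m}$ that is admissible in \eqref{eq.kappa}. Let $y:=\rho\frac2\pi\log L$ and choose $h$ so that $\rho yh^\beta=s$. Explicitly,
\[
h=(\rho^2y^2n)^{-1/(2\beta+1)},\qquad s=(\rho y)^{1/(2\beta+1)}\psi_n.
\]
Thus $h\to0$ uniformly in $n\geq1$, and $s\geq\psi_n\geq B$ for large $L$. Let $T$ have worst-case bias at most $B$ and worst-case MAD $M$. We show that
\begin{equation}\label{eq.goal}
M\geq s\Big(\sum_ja_jg_j(0)e^{-\|g_j\|_2^2/2}-o(1)\Big).
\end{equation}
We may assume $M\leq\kappa s$, as otherwise there is nothing to prove. Apply Lemma \ref{lem.strip} to the family $(P_{\theta f_{g_j}})$, for which
\[
\eps=\frac{\|g_j\|_2}y,\qquad a=\frac{sg_j(0)}y,\qquad y\xi=Z_j:=\sqrt{\frac nh}\int g_j\Big(\frac{x-x_0}h\Big)dY_x.
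\]
We can take $A=s(\kappa+1+\max_j|g_j(0)|/\|g_j\|_2)$. Then $B/A\leq e^{-L}$, and $e^{-\pi y/2}=L^{-\rho}$. Therefore
\[
E_0[T\sin Z_j]=sg_j(0)e^{-\|g_j\|_2^2/2}+O\big(s\exp(-L^{1-\rho})\big).
\]
Under $P_0$, the vector $(Z_j)_j$ has the law of $(\ip{g_j}Z)_j$ with $Z$ standard Gaussian in the span of the $g_j$. So $\sum_ja_j\sin Z_j$ is centered and bounded by one, which gives $E_0[T\sum_ja_j\sin Z_j]\leq\MAD_0(T)\leq M$. This proves \eqref{eq.goal}. Taking the supremum over admissible families and letting $\rho\uparrow1$ yields the lower bound.

\emph{Upper bound in (ii).} Fix $0<c<\pi/2$ and $\eta\in(0,1)$. Put $\sigma:=1+\eta$ and $\lambda:=c^{-1}\log(2L)$, so that $\exp(-e^{c\lambda})=e^{-2L}$. Choose $h$ such that $\sigma\lambda h^\beta=s$. Then $s=(\sigma\lambda)^{1/(2\beta+1)}\psi_n$, and again $h\to0$ uniformly in $n$. Let $Q:=V\cap\Gc$. By \eqref{eq.local} and Lemma \ref{lem.loc}, every $f\in\Cc^\beta(1)$ satisfies
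\[
\frac{f(x_0)}s=\ip{K_0}{\tilde f}+(U\tilde f)(0)+\Delta(f),\qquad U\tilde f\in Q/\lambda,\qquad|\Delta(f)|\leq\eta/\lambda.
\]
We estimate the three summands separately. All bounds below are uniform in $f$ and $n$.

For the first summand, $T_1:=Y_h(K_0)$ is unbiased and $\MAD_f(T_1)\leq\eta$.

For the second, let $(e_i)$ be an orthonormal basis of $V$. Then $\sum_iY_h(U^*e_i)e_i\sim\Nc(U\tilde f,UU^*)$, and $UU^*\leq\sigma^2\mathrm{Id}$. Adding independent $\Nc(0,\sigma^2\mathrm{Id}-UU^*)$ noise gives $X\sim\Nc(U\tilde f,\sigma^2\mathrm{Id})$. Lemma \ref{lem.multi}, with $\ell(g)=g(0)$ and the measure of Lemma \ref{lem.kappa}(b), provides an estimator $T_2$ of $(U\tilde f)(0)$ with bias $O(e^{-2L})$ and $\MAD_f(T_2)\leq\sigma^2\kappa+o(1)$.

For the third, write $(Ug)(0)=\ip{K_1}g$ with $K_1\in L^2(I)$, and let
\[
X':=Y_h\big(\delta^{-1}\mathbf 1_{[0,\delta]}-K_0-K_1\big).
\]
The class $\Cc^\beta(1)$ is equicontinuous, so we can choose $\delta=\delta(n,L)>0$ such that $|E_fX'-\Delta(f)|\leq e^{-2L}$ for all $f$. For large $L$, the statistic $X'$ is then normal with a known variance and a mean bounded by $b:=2\eta/\lambda$. The size of that variance plays no role in Lemma \ref{lem.one}, which provides an estimator $T_3$ of $\Delta(f)$ with bias $O(e^{-2L})$ and $\MAD_f(T_3)\leq4C_c\eta$.

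The estimator $s(T_1+T_2+T_3)$ has bias $O(se^{-2L})=O(\lambda^{1/(2\beta+1)}e^{-L}B)$, which is at most $B$ for large $L$. Integrating out the auxiliary noise leaves the bias unchanged and, by Jensen's inequality, does not increase the MAD. Consequently,
\[
M_n(B)\leq\psi_n\Big(\frac{1+\eta}c\log(2L)\Big)^{1/(2\beta+1)}\big((1+\eta)^2\kappa+(1+4C_c)\eta+o(1)\big).
\]
Since $C_c$ does not depend on $\eta$, letting first $\eta\downarrow0$ and then $c\uparrow\pi/2$ completes the proof of (ii).

\emph{Proof of (iii).} Note that $\psi_n(\psi_n/B)^{1/(2\beta)}=(nB^{1/\beta})^{-1/2}$. Fix $g\in\Gc$ with $g(0)>1$ and $\rho\in(0,1)$, and use \eqref{eq.bump} with $\rho h^\beta=B$. Apply Lemma \ref{lem.path} with $u(\theta)$ equal to the mean of the estimator under $P_{\theta f_g}$. The bias constraint gives $u(1)-u(-1)\geq2B(g(0)-1)$. Hence, for all sufficiently small $B$ and all $n$,
\begin{equation}\label{eq.large}
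M_n(B)\geq\frac{B(g(0)-1)}{2+\sqrt{\pi/2}\,B\sqrt{nh}\,\|g\|_2},\qquad B\sqrt{nh}=\rho^{-1/(2\beta)}\Big(\frac B{\psi_n}\Big)^{1+1/(2\beta)}.
\end{equation}
If $B/\psi_n\to\infty$, the summand $2$ is negligible. Optimizing over $g$ with Lemma \ref{lem.kappa}(a) and letting $\rho\uparrow1$ gives the lower bound.

Conversely, $g(0)\leq1+\gamma\|g\|_2$ on $V\cap\Gc$. Lemma \ref{lem.sep} and homogeneity give a $K\in V$ with $\|K\|_2\leq\gamma$ and $|g(0)-\ip Kg|\leq[g]_D$ for all $g\in V$. By Lemma \ref{lem.loc}, the kernel $K':=K_0+U^*K$ satisfies $\|K'\|_2\leq\eta+(1+\eta)\gamma$ and $|g(0)-\ip{K'}g|\leq(1+2\eta)[g]_I$. Choose $h$ with $(1+2\eta)h^\beta=B$. By \eqref{eq.local}, the Gaussian estimator $sY_h(K')$ has bias at most $B$. Hence, for all sufficiently small $B$ and all $n$,
\begin{equation}\label{eq.kernel}
M_n(B)\leq\sqrt{2/\pi}\,\big(\eta+(1+\eta)\gamma\big)(1+2\eta)^{1/(2\beta)}(nB^{1/\beta})^{-1/2}.
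\end{equation}
Letting $\eta\downarrow0$ proves (iii).

\emph{Proof of (i).} By (ii), there is a $t_0\in(0,1/2)$ such that (i) holds for $B\leq t_0\psi_n$. For $t\geq t_0$ we have $\Gamma(t)\asymp t^{-1/(2\beta)}$, so it remains to show $M_n(B)\asymp(1-B)(nB^{1/\beta})^{-1/2}$ for $t_0\psi_n<B<1$. If $B$ is at most a small constant $B_0\leq1/2$, this follows from \eqref{eq.large} with a fixed $g$ and $\rho=1/2$, together with \eqref{eq.kernel} for $\eta=1/2$.

Let $B>B_0$. Lemma \ref{lem.path}, applied to the constant functions $f\equiv\theta$, gives $M_n(B)\geq(1-B)/(2+\sqrt{\pi n/2})$. For $B\leq1/2$, the matching upper bound follows from $M_n(B)\leq M_n(B_0)$ and \eqref{eq.kernel}. For $B>1/2$ use $(1-B)\int_0^1dY_x$. Its MAD is at most $(1-B)n^{-1/2}$. Its bias is at most $B\|f\|_\infty+(1-B)\sup_{x,y}|f(x)-f(y)|\leq B$, because the oscillation of $f$ is bounded by $[f]_{[0,1]}$ if $k=0$ and by $\|f'\|_\infty$ if $k\geq1$.

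Finally, for $B\geq\psi_n$ the lower bounds use only Lemma \ref{lem.path}, in which $u(\theta)$ may be a median, and the upper bounds use only Gaussian estimators. This proves the assertion on median centering.
\end{proof}

\section{Further extensions of the bias-MAD trade-off}

The iterated logarithm is not special to H\"older classes. Let $\Theta\subset L^2([0,1])$ be convex and symmetric, and let $\Lambda$ be a linear functional on its span. Assume that the modulus of continuity $\omega(\eps):=\sup\{\Lambda f:f\in\Theta,\ \|f\|_2\leq\eps\}$ is finite and positive for $\eps>0$ and tends to zero as $\eps\downarrow0$.

\begin{thm}\label{thm.general}
Consider estimation of $\Lambda f$ over $\Theta$ in model \eqref{eq.model}. Let $\lambda\geq1$ and $b:=\omega(1/(\lambda\sqrt n))$.
\begin{enumerate}
\item[(a)] Some estimator has worst-case bias at most $Cb\exp(-e^\lambda)$ and worst-case MAD at most $C\lambda b$, where $C$ is an absolute constant.
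\item[(b)] Every estimator with worst-case bias at most $b\exp(-3e^{\pi\lambda/2})$ has worst-case MAD at least $\lambda b/4$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Shrinking $f$ towards zero shows that $\Lambda f\leq\omega(\eps)(1+\|f\|_2/\eps)$ on $\Theta$. By Lemma \ref{lem.sep} there are functions $K_\eps$ with $\|K_\eps\|_2\leq\omega(\eps)/\eps$ and $|\Lambda f-\ip{K_\eps}f|\leq\omega(\eps)$ on $\Theta$. Take $\eps=1/(\lambda\sqrt n)$, and take $\eps'$ with $\omega(\eps')\leq b\exp(-e^\lambda)$. The statistic $\int K_\eps\,dY$ has MAD at most $\lambda b$. The statistic $X=\int(K_{\eps'}-K_\eps)\,dY$ is normal with mean bounded by $2b$. Apply Lemma \ref{lem.one} to $X$ with $c=1$, and add the resulting estimator to $\int K_\eps\,dY$.

(b) Choose $f\in\Theta$ with $\sqrt n\|f\|_2\leq1/\lambda$ and $a:=\Lambda f\in[0.9b,b]$. Adjoin to $P_{\theta f}$ an independent $\Nc(\theta(\lambda^{-2}-n\|f\|_2^2)^{1/2},1)$ observation, which the estimator ignores. This gives a Gaussian shift family of size $1/\lambda$. We may assume that the worst-case MAD $M$ is at most $\lambda b$. Lemma \ref{lem.strip} with $y=\lambda$ and $A=3\lambda b$ then yields $M\geq(0.9e^{-1/2}-3e^{-5/2})\lambda b\geq\lambda b/4$.
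\end{proof}

Suppose that $\omega(\eps)\asymp\eps^r$ on $(0,1]$ for some $r\in(0,1]$, and that $L:=\log(n^{-r/2}/B)$ is large. Taking $\lambda=\log(2L)$ in (a) and $\lambda=\frac12\log L$ in (b) shows that the smallest worst-case MAD at bias $B$ has order
\[
n^{-r/2}\big(\log\log(n^{-r/2}/B)\big)^{1-r}.
\]

Two questions are not settled here. One is whether $\kappa$ has a closed form. The other is the trade-off for median centering when $B=o(\psi_n)$, to which Lemma \ref{lem.strip} does not apply, since it relies on the analyticity of the mean.

\begin{thebibliography}{99}

\bibitem[Barankin(1949)]{Bar}
Barankin, E.W., 1949. Locally best unbiased estimates. Ann. Math. Statist. 20, 477--501.

\bibitem[Benedetto and Li(2016)]{BL}
Benedetto, J.J., Li, W., 2016. Super-resolution by means of Beurling minimal extrapolation. arXiv:1601.05761.

\bibitem[Boas(1954)]{Boas}
Boas, R.P., 1954. Entire Functions. Academic Press, New York.

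\bibitem[Derumigny and Schmidt-Hieber(2023a)]{DSHa}
Derumigny, A., Schmidt-Hieber, J., 2023a. On lower bounds for the bias-variance trade-off. Ann. Statist. 51, 1510--1533.

\bibitem[Derumigny and Schmidt-Hieber(2023b)]{DSHb}
Derumigny, A., Schmidt-Hieber, J., 2023b. Lower bounds for the trade-off between bias and mean absolute deviation. arXiv:2303.11706.

\bibitem[Donoho(1994)]{Don}
Donoho, D.L., 1994. Statistical estimation and optimal recovery. Ann. Statist. 22, 238--270.

\bibitem[Donoho and Low(1992)]{DL}
Donoho, D.L., Low, M.G., 1992. Renormalization exponents and optimal pointwise rates of convergence. Ann. Statist. 20, 944--970.

\bibitem[Doss and Sethuraman(1989)]{Doss}
Doss, H., Sethuraman, J., 1989. The price of bias reduction when there is no unbiased estimate. Ann. Statist. 17, 440--442.

\bibitem[Liu and Brown(1993)]{Liu}
Liu, R.C., Brown, L.D., 1993. Nonexistence of informative unbiased estimators in singular problems. Ann. Statist. 21, 1--13.

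\bibitem[Low(1995)]{Low}
Low, M.G., 1995. Bias-variance tradeoffs in functional estimation problems. Ann. Statist. 23, 824--835.

\bibitem[Polyanskiy and Wu(2019)]{PW}
Polyanskiy, Y., Wu, Y., 2019. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

\bibitem[Takahasi and Mori(1974)]{TM}
Takahasi, H., Mori, M., 1974. Double exponential formulas for numerical integration. Publ. Res. Inst. Math. Sci. 9, 721--741.

\bibitem[Trefethen(2019)]{Tref}
Trefethen, L.N., 2019. Quantifying the ill-conditioning of analytic continuation. arXiv:1908.11097.

\end{thebibliography}
\end{document}
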